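# Sharp efficiency bounds between two interference models with an arbitrary covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng [*Ann. Statist.* **43** (2015) 501–518] compared the interference model with its undirectional version, which has equal left and right neighbor effects. If the within-block covariance matrix is persymmetric, optimal approximate designs give the same information on direct effects under both. We determine what survives without persymmetry. For blocks of size $k\ge3$ without guard plots, $t\ge2$ treatments and any positive definite covariance matrix, the optimal information under the directional model is at least $9/121$ of that under the undirectional model. Hence a universally optimal design for the former has $A$-, $D$-, $E$- and $T$-efficiency at least $9/121$ under the latter. The constant is best possible in both statements, being approached for $t=2$ as $k\to\infty$. For each $t\ge3$, the best constant is located within 16%. For circular blocks with $k\ge4$, the best constant uniform in $k$ is $9/49$ for every $t$. If neighbors at distance two also interfere and there are no guard plots, the ratio of the optimal informations has infimum zero for every even $k\ge4$.

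## 1. Introduction

When plots lie side by side in a field, the yield of each may respond to the treatments next to it as well as to its own. The interference model describes this by left and right neighbor effects, and its undirectional version takes the two to be equal. For blocks without guard plots, optimal designs were obtained by Kunert and Martin (2000) and Kunert and Mersmann (2011). Zheng (2015) characterized all universally optimal approximate designs under both models for an arbitrary covariance matrix, and Zheng, Ai and Li (2017) treated circular blocks. This work builds on the method of Kushner (1997).

An experimenter seldom knows beforehand whether the two neighbor effects agree, so a design should serve both models. Zheng (2015, Lemma 5 and Theorem 5) proved that the two optimal informations coincide when the covariance matrix is persymmetric, that is, unchanged by reversing the order of the plots. The efficiency of a design then cannot drop in passing to the undirectional model. His Remark 2 notes that persymmetry after elimination of the block effects suffices, and reports numerical evidence that the two optima typically differ otherwise. Later comparisons keep an assumption of this kind. Li, Zheng and Ai (2015) use type-$H$ covariance for the proportional model, and Kong, Zhang and Zheng (2022, Theorem 4.1) use persymmetry for total effects. Unequal variances at the two ends of a block already violate persymmetry, and we know of no earlier bound that holds for all covariance matrices.

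This paper removes the assumption at the cost of an absolute constant and finds the best such constant. It is $9/121$ without guard plots and $9/49$ for circular blocks. The lower bound comes from a sharp inequality for the coefficients of a rational function of degree two. The extreme case of that inequality, a slowly damped oscillation of period six, yields covariance matrices that approach the bound.

We use the setting of Zheng (2015). A design $d$ has $n$ blocks of size $k\ge3$ and $t\ge2$ treatments. The *directional* model for plot $j$ of block $i$ is
$$
Y_{dij}=\mu+\beta_i+\tau_{d(i,j)}+\lambda_{d(i,j-1)}+\rho_{d(i,j+1)}+\varepsilon_{ij}. \tag{1}
$$
Its terms are the mean, the fixed block effect, the direct effect, the two neighbor effects and the error. The *undirectional* model imposes $\lambda=\rho$. Except in Section 5 there are no guard plots, so terms that refer to plots $0$ and $k+1$ vanish. The errors have mean zero and covariance $I_n\otimes\Sigma$, with $\Sigma$ known and positive definite. The parameter of interest is $\tau$. The letters for the other parameters will be reused below.

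Let $1_k$ be the vector of ones, $J_k=1_k1_k'$, $B_k=I_k-J_k/k$ and
$$
\tilde B=\Sigma^{-1}-\Sigma^{-1}J_k\Sigma^{-1}/(1_k'\Sigma^{-1}1_k).
$$
This matrix is nonnegative definite, and its kernel is spanned by $1_k$. Let $H$ be the $k\times k$ shift matrix with $H(i,j)=1$ for $i=j+1$ and zeros elsewhere. For a treatment sequence $s=(s_1,\dots,s_k)$, let $T_s$ be its $k\times t$ incidence matrix.

A *measure* $\xi=(p_s)$ is a probability distribution on the $t^k$ sequences. An exact design is identified with its sequence proportions. The information matrix per block for $\tau$ under (1) is a Schur complement, which can be written as the Loewner minimum
$$
C_\xi=\min_{X_1,X_2}\sum_s p_s\,(T_s+HT_sX_1+H'T_sX_2)'\tilde B\,(T_s+HT_sX_1+H'T_sX_2) \tag{2}
$$
over $t\times t$ matrices. Restricting (2) to $X_1=X_2$ gives the matrix $\tilde C_\xi$ for the undirectional model. Thus $C_\xi\le\tilde C_\xi$. Put
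$$
y^*=\max_\xi\operatorname{tr}C_\xi,\qquad y_0=\max_\xi\operatorname{tr}\tilde C_\xi .
$$

Both information matrices annihilate $1_t$. Let $\Phi$ be the harmonic mean, geometric mean, minimum or arithmetic mean of the other $t-1$ eigenvalues. The corresponding $A$-, $D$-, $E$- or $T$-efficiencies under the two models are
$$
\mathcal E_\Phi(\xi)=(t-1)\Phi(C_\xi)/y^*,\qquad
\tilde{\mathcal E}_\Phi(\xi)=(t-1)\Phi(\tilde C_\xi)/y_0 .
$$

Section 2 reduces the comparison of efficiencies to the ratio $y^*/y_0$. Section 3 proves the lower bound, and Section 4 constructs the covariance matrices that limit it. Section 5 deals with circular designs, and Section 6 with neighbors at distance two. The coefficient inequality is proved in the Appendix.

## 2. The optimal information as a norm

Let $W=\tilde B^{1/2}$ and $Z_s=T_sB_t$. Row $i$ of $Z_s$ is $\bar e_{s_i}'$, where $\bar e_l$ is column $l$ of $B_t$. Write $\|\cdot\|$ for the Frobenius norm and $\omega=1-1/t$. For a matrix $V$ with $k$ columns, define
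$$
\nu(V)=\max_s\|VZ_s\|.
$$
This is a norm, since averaging over $s$ gives $\nu(V)^2\ge\omega\|V\|^2$. For $x\in\mathbb R^2$, let $A(x)=I_k+x_1H+x_2H'$ and
$$
q_s(x)=\|WA(x)Z_s\|^2,\qquad q_\xi(x)=\sum_sp_sq_s(x),\qquad r(x)=\nu(WA(x))^2 .
$$

A measure is *symmetric* if it is invariant under relabeling of the treatments. The following facts are known; see Kushner (1997) and Zheng (2015, Proposition 1 and Theorems 2 and 4). We recall the argument because it applies to any list of neighbor matrices in place of $H,H'$.

**Lemma 1.** *Every measure satisfies $\operatorname{tr}C_\xi\le\min_xq_\xi(x)$, and a symmetric measure has $C_\xi=\{\min_xq_\xi(x)\}B_t/(t-1)$. Moreover $y^*=\min_xr(x)$, and $\xi$ is universally optimal if and only if $C_\xi=y^*B_t/(t-1)$. The same holds for $\tilde C_\xi$ and $y_0$, with $x$ restricted to the line $x_1=x_2$.*

*Proof.* Take $X_i=x_iB_t$ in (2) and use $WT_s=WZ_s$ to get the inequality. For a symmetric measure, all blocks of the partitioned matrix behind (2) are completely symmetric. They act as scalars on the contrasts, which gives the formula for $C_\xi$.

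Symmetrizing a measure leaves $q_\xi$ unchanged. The minimax theorem therefore gives $y^*=\max_\xi\min_xq_\xi(x)=\min_xr(x)$. The last minimum is attained because $\sqrt r$ is the norm of an affine function. The criterion for universal optimality is that of Kiefer (1975). ∎

The first column of $A(x)$ contains both a one and a zero. Hence $WA(x)\ne0$, and $y^*>0$.

**Proposition 1.** *For every $\Sigma$, $\Phi$ and $\xi$,*
$$
\tilde{\mathcal E}_\Phi(\xi)\ge\frac{y^*}{y_0}\,\mathcal E_\Phi(\xi).
$$
*Equality holds, with both sides positive, for a measure that does not depend on $\Sigma$. In particular, $\tilde{\mathcal E}_\Phi\ge\mathcal E_\Phi$ holds for all measures if and only if $y^*=y_0$.*

*Proof.* The inequality follows from $C_\xi\le\tilde C_\xi$. For equality, let $\xi$ spread half of its mass uniformly over all sequences and half uniformly over the $t$ constant sequences. Then $\sum_sp_sZ_sZ_s'=\omega(I_k+J_k)/2$, so
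$$
q_\xi(x)=\frac\omega2\sum_w\bigl\{\|A(x)'w\|^2+(1_k'A(x)'w)^2\bigr\}>0,
$$
where $w'$ runs over the rows of $W$.

Since $1_k'w=0$, we have $1_k'A(x)'w=-x_1w_1-x_2w_k$. The expression in braces is therefore $\|A_c(x)'\hat w\|^2$, where $\hat w=(0,w')'$ and $A_c(x)$ is the circulant version of $A(x)$ of order $k+1$. Circulant matrices are normal, and transposition exchanges $x_1$ and $x_2$. Thus the convex function $q_\xi$ is symmetric in $x_1,x_2$ and has a minimizer with $x_1=x_2$. Lemma 1 gives $C_\xi=\tilde C_\xi\ne0$. ∎

We need three properties of $\nu$. Let $\|G\|_\infty$ denote the largest absolute row sum of $G$, and put
$$
\kappa=\sqrt{2t/(t-1)}\in(\sqrt2,2].
$$

**Lemma 2.** *Let $V$ have $k$ columns and let $s$ be any sequence.*

(i) *If $Z^{(1)},Z^{(2)}$ are obtained from $Z_s$ by setting complementary sets of rows to zero, then $\|VZ^{(1)}\|^2+\|VZ^{(2)}\|^2\le\nu(V)^2$.*

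(ii) *For each treatment $l$, we have $\|V(Z_s-1_k\bar e_l')\|\le\kappa\,\nu(V)$.*

(iii) *For each $k\times k$ matrix $G$, we have $\nu(VG)\le\sqrt2\,\|G\|_\infty\,\nu(V)$.*

*Proof.* (i) For every permutation matrix $\Pi$, the matrix $Z^{(1)}+Z^{(2)}\Pi$ equals $Z_{\tilde s}$ for some sequence $\tilde s$. Average $\|VZ_{\tilde s}\|^2$ over $\Pi$. The cross term vanishes because $Z^{(2)}1_t=0$.

(ii) Let $v_j$ be the sum of the columns of $V$ at the plots receiving treatment $j$, and let $v=\sum_{j\ne l}v_j$. The square of the left-hand side is $\sum_{j\ne l}\|v_j\|^2+\|v\|^2$. Keep only the rows with $s_i\ne l$ and apply (i), first to $s$ and then to a constant sequence. This gives
$$
\sum_{j\ne l}\|v_j\|^2-\|v\|^2/t\le\nu(V)^2,\qquad \omega\|v\|^2\le\nu(V)^2 .
$$
Add $(t+1)/(t-1)$ times the second inequality to the first.

(iii) Assume $\|G\|_\infty=1$. Every row of $GZ_s$ lies in the convex hull of the vectors $\pm\bar e_l'$. Hence $GZ_s$ is a convex combination of matrices $Z^{(1)}-Z^{(2)}$ with $Z^{(1)},Z^{(2)}$ as in (i). Now use (i) and the Cauchy–Schwarz inequality. ∎

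## 3. The lower bound: From unequal to equal neighbor effects

Given $x$, we look for a scalar $z$ such that $r(z,z)$ is at most a constant times $r(x)$. The tool is the power series $M(\zeta)=\sum_{j\ge0}m_j\zeta^j$ defined, for $x_2\ne0$, by
$$
(x_2+\zeta+x_1\zeta^2)\,M(\zeta)=z+\zeta+z\zeta^2 . \tag{3}
$$
Write $L=\sum_{j\ge1}|m_j|$. As in Proposition 1, we use the familiar embedding of a tridiagonal Toeplitz matrix in a circulant one. The block effects absorb the error made at the two ends.

**Lemma 3.** *If $L<\infty$, then $\sqrt{r(z,z)}\le(|m_0|+\kappa L)\sqrt{r(x)}$.*

*Proof.* Fix $s$. Let $v_1,\dots,v_k$ be the rows of $Z_s$, put $v_0=0$, and extend this list to all integers with period $k+1$. Define $u_i=\sum_{j\ge0}m_jv_{i-j}$. By (3),
$$
u_i+x_1u_{i-1}+x_2u_{i+1}=v_i+z(v_{i-1}+v_{i+1}).
$$
Let $U$ have rows $u_i-u_0$, $1\le i\le k$. Since $u_{k+1}=u_0$ and $v_0=v_{k+1}=0$,
$$
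A(x)U=A(z,z)Z_s-(1+x_1+x_2)1_ku_0 .
$$
As $W1_k=0$, it follows that $WA(z,z)Z_s=WA(x)U$.

Now $U=m_0Z_s+\sum_{j\ge1}m_jD_j$, where row $i$ of $D_j$ is $v_{i-j}-v_{-j}$. The zero row $v_0$ is the average of $\bar e_1',\dots,\bar e_t'$. Each $D_j$ is therefore an average of matrices of the form $Z_{\tilde s}-1_k\bar e_l'$. Apply Lemma 2(ii) with $V=WA(x)$ and maximize over $s$. ∎

Call $x$ *generic* if $0<|x_1|<|x_2|$ and $4x_1x_2\ne1$. Put $S=|x_1+x_2|$, and call a generic $x$ *exceptional* if $x_1x_2<0$ and $S<1$.

In the next two lemmas we may assume $x_2<0$. Indeed, changing $(x,z)$ to $(-x,-z)$ changes $M(\zeta)$ to $M(-\zeta)$ and conjugates $A(x)$ by a diagonal sign matrix. For generic $x$ with $x_2<0$, factor
$$
x_2+\zeta+x_1\zeta^2=x_2(1-\alpha\zeta)(1-\beta\zeta). \tag{4}
$$
Then $\alpha\ne\beta$, $\alpha+\beta=-1/x_2>0$ and $0<|\alpha\beta|<1$. If $\alpha,\beta$ are real, label them so that $\alpha>|\beta|$, which forces $|\beta|<1$.

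Setting $\zeta=1$ in (4) shows that $x$ is exceptional exactly when $\alpha>1$ and $\beta<0$. In that case $a=1/\alpha$ and $b=-\beta$ satisfy $0<b<a<1$ and
$$
x=\frac{(b,-a)}{1-ab},\qquad 1+S=\frac{(1+a)(1-b)}{1-ab},\qquad 1-S=\frac{(1-a)(1+b)}{1-ab}. \tag{5}
$$

**Lemma 4.** *For every generic $x$ there is a real $z$ such that, for all $K\in[1,2]$,*
$$
|m_0|+KL\le
\begin{cases}
1+4K/3,&x\text{ not exceptional},\\
2K/(1+S),&x\text{ exceptional}.
\end{cases}
$$

The proof is in the Appendix. For exceptional $x$ with small $S$, a second estimate is needed.

**Lemma 5.** *If $x$ is exceptional, then $A(x)$ is invertible and $\|A(x)^{-1}\|_\infty\le2/(1-S)$.*

*Proof.* Let $A(x)u=v$ and put $u_0=u_{k+1}=0$. For $0\le i\le k$, define $f_i=u_i-au_{i+1}$ and $g_i=u_{i+1}+bu_i$. By (5),
$$
f_i+bf_{i-1}=g_{i-1}-ag_i=(1-ab)v_i\quad(1\le i\le k),\qquad f_0=-ag_0,\qquad g_k=bf_k .
$$
Let $\Lambda$ be the largest of all $|f_i|$ and $|g_i|$. Since $b<a$, these equations give $\Lambda\le a\Lambda+(1-ab)\|v\|_\infty$. Hence $\Lambda\le(1+b)\|v\|_\infty/(1-S)$. Finally, $(1+ab)u_i=f_i+ag_i$ and $(1+a)(1+b)\le2(1+ab)$. Thus $\|u\|_\infty\le2\|v\|_\infty/(1-S)$. ∎

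**Theorem 1.** *For all $k\ge3$, $t\ge2$ and positive definite $\Sigma$,*
$$
\frac{y^*}{y_0}\ \ge\ c_t:=\Bigl(1+\frac43\sqrt{\frac{2t}{t-1}}\Bigr)^{-2}\ \ge\ \frac9{121}.
$$
*Consequently $\tilde{\mathcal E}_\Phi(\xi)\ge c_t\,\mathcal E_\Phi(\xi)$ for every measure and each of the four criteria.*

*Proof.* We show that $R(x)=\sqrt{y_0/r(x)}$ is at most $1+4\kappa/3$ for all $x$. If $x$ is generic and not exceptional, this follows from Lemmas 3 and 4.

If $x$ is exceptional, the same lemmas give $(1+S)R(x)\le2\kappa$. Also $\sqrt{y_0}\le\nu(W)$, by taking $z=0$. Lemma 2(iii) with $V=WA(x)$ and $G=A(x)^{-1}$, together with Lemma 5, then gives $(1-S)R(x)\le2\sqrt2$. Adding the two bounds yields
$$
R(x)\le\kappa+\sqrt2<1+4\kappa/3,
$$
where the last step uses $\kappa>\sqrt2$.

By continuity, the bound holds whenever $|x_1|\le|x_2|$. Reversing the order of the plots in $\Sigma$ exchanges the two arguments of $r$ and preserves $y_0$, so it holds for all $x$. Lemma 1 and Proposition 1 complete the proof. ∎

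## 4. Least favorable covariance matrices

Fix $t$ and let $k\to\infty$. Let $N$ be the largest multiple of 3 with $3N\le k$, and put
$$
\rho=N^{-1/N},\qquad \epsilon=1-\rho\sim\frac{\log N}{N},\qquad \eta=N^{-1/2}.
$$
We work with finitely supported sequences on $\mathbb Z$, writing $*$ for convolution and $e_j$ for the unit mass at $j$. Define
$$
h_i=\frac2{\sqrt3}\,\rho^{\,i-1}\sin\frac{\pi i}3\quad(0\le i\le N),
$$
with $h_i=0$ otherwise, and set
$$
f=(1-\eta)e_N+\frac\eta{2N}\sum_{j=1}^{2N}e_j,\qquad w=h-f*h .
$$
Then $w$ is supported in $\{1,\dots,3N-1\}$ and sums to zero. Regard it as a vector in $\mathbb R^k$ and take
$$
\Sigma=(ww'+k^{-2}I_k)^{-1},\qquad\text{so that}\qquad\tilde B=ww'+k^{-2}B_k . \tag{6}
$$
The point mass in $f$ creates the gap between $y^*$ and $y_0$. The small uniform part makes every optimal measure suffer that gap.

**Theorem 2.** *Fix $t\ge2$ and let $\bar c_t=9(t-1)/(65t-9)$. For the matrices (6), as $k\to\infty$,*
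$$
y^*/y_0\le\bar c_t+o(1)\qquad\text{and}\qquad\tilde{\mathcal E}_\Phi(\xi)\le\bar c_t+o(1).
$$
*The second bound holds for all four criteria, uniformly over the measures $\xi$ that are universally optimal under the directional model. For $t=2$, both quantities converge to $9/121$.*

*Proof.* For a given $x$, put $g_i=h_i+x_1h_{i+1}+x_2h_{i-1}$ and $v=A(x)'w$. The sequence $g$ is supported in $\{0,\dots,N\}$, and
$$
\begin{gathered}
g_0=x_1,\qquad g_1=1+\rho x_1,\qquad g_2=\rho+x_2,\qquad g_3=\rho(x_2-\rho^2x_1),\\
g_{i+3}=-\rho^3g_i\quad(1\le i\le N-4),\qquad |g_N|=\rho^{N-2}|x_2|.
\end{gathered} \tag{7}
$$
The vector $v$ is $g-f*g$ with the entry at position 0 removed. In particular, $1_k'v=-x_1$. With $G=\sum_{i=1}^{N-1}|g_i|$, (7) gives, uniformly in $x$,
$$
G=(1+o(1))\,\frac{|g_1|+|g_2|+|g_3|}{3\epsilon}. \tag{8}
$$

By (6), $q_s(x)\ge\|v'Z_s\|^2$, and the difference is $O(1/k)$ for bounded $x$. Let $v_+$ and $v_-$ be the total positive and negative masses of $v$. Assigning treatment 1 where $v_i>0$ and treatment 2 elsewhere shows that
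$$
r(x)\ge\omega(v_+^2+v_-^2)+2v_+v_-/t\ge\|v\|_1^2/4 . \tag{9}
$$

*Step 1: If $r(x)=O(1)$, then $x=(-1,-1)+O(\epsilon)$ and $\|g\|_1=O(1)$.*

By (7) and (8), $|x_1|+|x_2|=O(1+\epsilon G)$, so $\|g\|_1=O(1+G)$. On $\{1,\dots,N-1\}$, the sequences $v$ and $g$ differ by at most $\eta\|g\|_1$ in $\ell_1$ norm. Hence $G\le\|v\|_1+O(\eta(1+G))$, and (9) gives $G=O(1)$. Then $g_1,g_2=O(\epsilon)$ by (8), which proves the claim.

*Step 2: $y^*=\omega+O(\epsilon)$.*

At $x^\circ=(-1/\rho,-\rho)$ we have $g_1=g_2=g_3=0$, so $\|v-f\|_1=O(\epsilon)$. Since $f$ is a probability vector,
$$
q_s(x^\circ)=\omega-\sum_{i,j:\,s_i\ne s_j}f_if_j+O(\epsilon) \tag{10}
$$
uniformly in $s$. Thus $y^*\le\omega+O(\epsilon)$, and Step 1 applies to a minimizer $x$ of $r$. A constant sequence then gives $y^*\ge\omega(1_k'v)^2=\omega x_1^2\ge\omega-O(\epsilon)$.

*Step 3: $y_0\ge\omega/\bar c_t-o(1)$.*

Let $x=(z,z)$ attain $y_0$. Theorem 1 gives $y_0=O(1)$, so $z\to-1$ and $\|g\|_1=O(1)$ by Step 1. From (7),
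$$
|g_1|+|g_2|\ge|g_1-\rho g_2|=1-\rho^2,\qquad |g_3|=\rho|z|(1-\rho^2).
$$
Hence $G\ge4/3-o(1)$ by (8).

Up to an $\ell_1$ error of $o(1)$, the vector $v$ is
$$
(g_1,\dots,g_{N-1},\,1,\,-g_1,\dots,-g_{N-1},\,0,\dots,0)'.
$$
So $v_+\ge7/3-o(1)$ and $v_-\ge4/3-o(1)$. By (9),
$$
y_0\ge\frac{65}9\,\omega+\frac{56}{9t}-o(1)=\frac\omega{\bar c_t}-o(1).
$$
With Step 2, this proves the bound on $y^*/y_0$.

*Step 4: Every universally optimal $\xi$ has $\operatorname{tr}\tilde C_\xi\le\omega+o(1)$.*

Let $D_s$ be the number of $j\le2N$ with $s_j\ne s_N$. For large $k$, the sum in (10) is at least $\eta D_s/(4N)$. Since $q_\xi(x^\circ)\ge\operatorname{tr}C_\xi=y^*$, Step 2 gives
$$
\sum_sp_sD_s=O(N\epsilon/\eta).
$$

Now take $x=(-1,-1)$. By (7) and (8), $g_i=O(\epsilon)$ for all $i\ge1$, and $\|g\|_1=O(1)$. Apart from an $\ell_1$ error of $O(\eta)$, the vector $v$ is supported in $\{1,\dots,2N\}$ and has entries $O(\epsilon)$ at all positions other than $N$. As $1_k'v=1$,
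$$
Z_s'v=\bar e_{s_N}+\sum_jv_j(\bar e_{s_j}-\bar e_{s_N}).
$$
The norm of the last sum is both $O(1)$ and $O(\epsilon D_s+\eta)$. Thus $q_s(-1,-1)\le\omega+O(\epsilon D_s+\eta)$, and
$$
\operatorname{tr}\tilde C_\xi\le q_\xi(-1,-1)\le\omega+O(N\epsilon^2/\eta+\eta)=\omega+o(1).
$$

Each of the four efficiencies is at most $\operatorname{tr}\tilde C_\xi/y_0$, so Steps 3 and 4 give the second bound. For $t=2$ we have $\bar c_2=c_2=9/121$, and Theorem 1 supplies the matching lower bounds. ∎

**Remark 1.** For fixed $t$, the infimum of $y^*/y_0$ over $k$ and $\Sigma$ lies in $[c_t,\bar c_t]$. We have not determined it for $t\ge3$, but
$$
\frac{\bar c_t}{c_t}=1+\frac{12\kappa(2-\kappa)}{9+28\kappa^2}<1.16 .
$$

| $t$ | 2 | 3 | 5 | $\to\infty$ |
|---|---|---|---|---|
| $c_t$ | 0.0744 | 0.0913 | 0.1035 | 0.1201 |
| $\bar c_t$ | 0.0744 | 0.0968 | 0.1139 | 0.1385 |

**Remark 2.** The matrices (6) are large and ill-conditioned. They limit what can be guaranteed for arbitrary $\Sigma$ and are not meant to describe a typical field trial.

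## 5. Circular designs

In a circular design, guard plots make plots 1 and $k$ behave as neighbors. Thus $H$ is replaced by the cyclic shift, and all other definitions are unchanged. We assume $k\ge4$, so that the first column of $A(x)$ still contains a zero and $y^*>0$. Lemma 1 remains valid. So does Proposition 1, with equality for the uniform measure, because $A(x)$ is now itself normal.

**Theorem 3.** *For circular designs with $k\ge4$, $t\ge2$ and any positive definite $\Sigma$,*
$$
y^*\ge\frac9{49}\,y_0\qquad\text{and}\qquad\tilde{\mathcal E}_\Phi(\xi)\ge\frac9{49}\,\mathcal E_\Phi(\xi)
$$
*for every measure and each of the four criteria. For each fixed $t$, neither inequality holds for all $k$ and $\Sigma$ with a larger constant.*

*Proof.* In the proof of Lemma 3, extend the rows of $Z_s$ with period $k$ and let $U$ have rows $u_i$. Then $A(x)U=A(z,z)Z_s$, and $U$ is a combination of cyclic shifts of $Z_s$ with coefficients $m_j$. Hence
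$$
\sqrt{r(z,z)}\le(|m_0|+L)\sqrt{r(x)} .
$$
Lemma 4 with $K=1$ bounds the factor by $7/3$ for every generic $x$, exceptional or not. Continuity and reversal give $y_0\le(7/3)^2y^*$, as in Theorem 1.

For sharpness, use (6) with $\eta=0$ and read positions modulo $k$. Now $v=g-e_N*g$ keeps its entry at position 0. At $x^\circ$ we have $\|v-(e_N-e_0)\|_1=O(\epsilon)$, so $y^*\le2+o(1)$. Step 1 and the estimate $G\ge4/3-o(1)$ in Step 3 are unchanged. At the undirectional minimizer, the additional entry $g_0\to-1$ makes both $v_+$ and $v_-$ at least $7/3-o(1)$. By (9), $y_0\ge2(7/3)^2-o(1)$. The claims about efficiencies follow from Proposition 1. ∎

## 6. An example with neighbors at distance two

We return to blocks without guard plots. Add to (1) a left and a right effect from the plots at distance two. In the undirectional version, the left and right effects agree at each distance. Define $y^*$ and $y_0$ as before.

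**Proposition 2.** *For these two models, $\inf_\Sigma y^*/y_0=0$ for every even $k\ge4$ and every $t\ge2$.*

*Proof.* Lemma 1 applies with $A(x)=I_k+x_1H+x_2H'+x_3H^2+x_4(H')^2$. Write $k=2N$ and $\phi=\pi/(N+1)$, and set
$$
u_j=2^j\sin j\phi,\qquad w=(u_1,-u_1,\dots,u_N,-u_N)',\qquad\Sigma=(ww'+\gamma I_k)^{-1}
$$
with $\gamma>0$. Then $\tilde B=ww'+\gamma B_k$. We have $u_0=u_{N+1}=0$ and $u_{j+1}/2+2u_{j-1}=2u_j\cos\phi$. Hence $A(x)'w=0$ at
$$
x=\Bigl(0,\ 0,\ -\frac1{4\cos\phi},\ -\frac1{\cos\phi}\Bigr),
$$
and $y^*=O(\gamma)$ as $\gamma\to0$.

Suppose that $A(z_1,z_1,z_2,z_2)w=0$. Adding the first two coordinates gives $z_1u_2=0$, so $z_1=0$. The first coordinate then gives $z_2=-1/(4\cos\phi)$, while the last gives $z_2=-1/\cos\phi$. This is impossible. The affine space of vectors $A(z_1,z_1,z_2,z_2)w$ therefore has positive distance from the origin, so $y_0$ stays bounded away from zero as $\gamma\to0$. ∎

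## Appendix: Proof of Lemma 4

By (3) and (4), choosing $z$ amounts to choosing the real number $m_0=z/x_2$ in
$$
M(\zeta)=\frac{m_0(1+\zeta^2)-(\alpha+\beta)\zeta}{(1-\alpha\zeta)(1-\beta\zeta)}. \tag{11}
$$

**Case 1: Real roots with $\alpha\ge1$ or $\beta<0$.** Take $m_0=\alpha(\alpha+\beta)/(1+\alpha^2)\in(0,1)$. The factor $1-\alpha\zeta$ cancels, leaving
$$
M(\zeta)=\frac{\alpha+\beta}{1+\alpha^2}\cdot\frac{\alpha-\zeta}{1-\beta\zeta},\qquad
L=\frac{(\alpha+\beta)(1-\alpha\beta)}{(1+\alpha^2)(1-|\beta|)} .
$$
If $\alpha\ge1$ and $\beta>0$, then $\alpha+\beta\le1+\alpha^2$ and $1-\alpha\beta\le1-\beta$. If $\alpha\le1$ and $\beta<0$, then $\alpha+\beta\le1-|\beta|$ and $1-\alpha\beta\le1+\alpha^2$. In both situations $L\le1$.

The remaining situation is the exceptional one. By (5) and $b<a$,
$$
m_0+KL=\frac{(1+a)\{1+Ka+(K-1)b\}}{(1+a^2)(1+S)}
\le\frac{(1+a)\{1+(2K-1)a\}}{(1+a^2)(1+S)}\le\frac{2K}{1+S}.
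$$
The last inequality is equivalent to $(1-a)(2K-1-a)\ge0$.

**Case 2: Real roots with $0<\beta<\alpha<1$.** Take $m_0=\mu:=(\alpha+\beta)/2$, so that the numerator of (11) is $\mu(1-\zeta)^2$. Partial fractions give $m_0+\dots+m_j=\mu d_j$, where
$$
d_j=-\frac{\psi_j(\alpha)-\psi_j(\beta)}{\alpha-\beta},\qquad\psi_j(y)=(1-y)y^j .
$$
Here $d_0=1$ and $d_j\to0$. The difference $d_j-d_{j-1}$ has the sign of $(1-\alpha)^2\alpha^{j-1}-(1-\beta)^2\beta^{j-1}$, which changes once, from negative to positive. Hence $L=\mu(1+2P)$ with $P=\max_{j\ge1}(-d_j)$.

We claim that $\psi_j'(y)\le1-5y/6$ for $j\ge1$ and $0\le y\le1$. For $y\le1/2$, this follows from $\psi_j'(y)\le jy^{j-1}(1-y)\le1-y$. For $y\ge1/2$, put $u=(j+1)(1-y)$. Then
$$
y^2\psi_j'(y)=y^{j+1}(u-1)\le e^{-u}\max(u-1,0)\le e^{-2}<\frac7{48}\le y^2\Bigl(1-\frac{5y}6\Bigr).
$$
The last function is unimodal on $[1/2,1]$, with end values $7/48$ and $1/6$. This proves the claim.

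Averaging the claim over $[\beta,\alpha]$ gives $P\le1-5\mu/6$. Therefore
$$
m_0+KL\le\mu+K\mu(3-5\mu/3).
$$
For $K\le2$, the right-hand side increases on $[0,1]$. Its value at $\mu=1$ is $1+4K/3$.

**Complex roots.** In the two remaining cases, $\alpha,\beta=\rho e^{\pm i\theta}$ with $\rho=e^{-\delta}$, $\delta>0$ and $0<\theta<\pi/2$. Put $\sigma=2\rho\cos\theta$. Suppose that a real sequence $(a_j)_{j\ge0}$ satisfies
$$
a_{j+1}=\sigma a_j-\rho^2a_{j-1}\quad(j\ge1),\qquad a_0,a_1\ge0,\qquad\frac{\rho^2a_0}{1-\rho^2}+\frac{a_1}\sigma=1 . \tag{12}
$$
Comparing coefficients shows that $m_0=\rho^2a_0/(1-\rho^2)\in[0,1]$ and $m_j=-a_j$, $j\ge1$, solve (11). It is thus enough to find such a sequence with $\sum_{j\ge1}|a_j|\le4/3$.

**Case 3: Complex roots with $\theta^2\ge\delta$.** The sequence $a_j=2(\tanh\delta)\rho^j\cos j\theta$ satisfies (12). We use the inequality
$$
|\cos\phi|\le\frac23+\frac7{18}\cos2\phi-\frac1{18}\cos4\phi .
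$$
Indeed, with $y=|\cos\phi|$, the difference of the two sides is $(2y-1)^2(1-y)(y+2)/9$.

Let $P(\phi)=\sum_{j\in\mathbb Z}\rho^{|j|}\cos j\phi=\sinh\delta/(\cosh\delta-\cos\phi)$ be the Poisson kernel. Since $P(4\theta)>0$,
$$
L=\tanh\delta\,\Bigl(\sum_{j\in\mathbb Z}\rho^{|j|}|\cos j\theta|-1\Bigr)
\le\tanh\delta\,\Bigl(\frac23P(0)+\frac7{18}P(2\theta)-1\Bigr).
$$
Now $P(0)\tanh\delta=1+1/\cosh\delta\le2$. Also $2\sin^2\theta\ge8\theta^2/\pi^2\ge\delta/2$, so
$$
\cosh\delta-\cos2\theta\ge\tfrac12(\cosh\delta-1+\delta)\ge\tfrac12\sinh\delta .
$$
Thus $P(2\theta)\le2$, and $L\le4/3$.

**Case 4: Complex roots with $\theta^2<\delta$.** Put $E=\delta^2/(\delta^2+\theta^2)$ and $y=\delta/(2\theta)$. Define
$$
F(u)=e^{-\delta u}\{E\cos\theta u-2(2-E)y\sin\theta u\},\qquad a_j=\frac{F(j-1)-F(j)}\Gamma,
$$
where $\Gamma$ is chosen to satisfy the last equation of (12). The recurrence in (12) holds automatically. We show that $a_0,a_1\ge0$, that $\Gamma\ge1$, and that $F$ has total variation at most $4/3$ on $[0,\infty)$. These three facts finish the proof.

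Write $C=\cos\theta$ and $Q=(2-E)\delta\sin\theta/\theta$. Then $F(0)=E$ and $F(\pm1)=\rho^{\pm1}(EC\mp Q)$. Hence
$$
F(0)-F(1)=E(1-\rho C)+\rho Q>0,\qquad
F(-1)-F(0)\ge Q-E(1-C)\ge\frac{2\delta}\pi-\frac{\theta^2}2>0 .
$$
This gives $\Gamma>0$ and $a_0,a_1>0$.

Substitution in (12) yields
$$
\Gamma=E\Bigl\{\frac\rho{1+\rho}+\frac{1-\rho C}{2\rho C}-\frac{1-C}{2\sinh\delta}\Bigr\}
+\Bigl(1-\frac E2\Bigr)\Bigl\{\frac{\sin\theta}\theta\cdot\frac\delta{\sinh\delta}+\delta\,\frac{\tan\theta}\theta\Bigr\}.
$$
The first pair of braces is at least $1/2-\theta^2/(4\delta)$, because $(1-\rho C)/(2\rho C)\ge(1-\rho)/\{2(1+\rho)\}$.

For the second pair, the numbers $\sin\theta/\theta$ and $\delta/\sinh\delta$ lie in $[0,1]$. The former is at least $1-\theta^2/6$, and the latter is at least $e^{-\delta^2/6}\ge1-\delta/2$. Their product is therefore at least $1-\theta^2/6-\delta/2$. As $\tan\theta\ge\theta$ and $\theta^2<\delta$, the second pair of braces is at least $1+\delta/3$. Using $E\theta^2=(1-E)\delta^2$, we obtain
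$$
\Gamma\ge1-(1-E)\frac\delta4+\Bigl(1-\frac E2\Bigr)\frac\delta3\ge1 .
$$

It remains to bound the variation. We have $F'(u)=-2\delta e^{-\delta u}(\cos\theta u-y\sin\theta u)$. The positive critical points are $u_l=(\pi/2-\arctan y+l\pi)/\theta$, $l\ge0$, and
$$
F(u_l)=(-1)^{l+1}\frac{(4-3E)y}{\sqrt{1+y^2}}\;e^{2y\arctan y-(2l+1)\pi y}.
$$
The total variation is therefore
$$
E+2\sum_{l\ge0}|F(u_l)|=E+(4-3E)\,\frac{y\,e^{2y\arctan y}}{\sqrt{1+y^2}\,\sinh\pi y}. \tag{13}
$$

The function $\varphi(u)=\log(1+y^2/u^2)$ is convex for $u>0$. Euler's product for $\sinh$ and the trapezoidal inequality give
$$
\log\frac{\sinh\pi y}{\pi y}=\sum_{j\ge1}\varphi(j)\ge\frac{\varphi(1)}2+\int_1^\infty\varphi(u)\,du=2y\arctan y-\frac12\log(1+y^2).
$$
So the fraction in (13) is at most $1/\pi$. The variation is at most $E+(4-3E)/\pi<E+(4-3E)/3=4/3$. ∎
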